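# Honest confidence bands for doubly-nonparametric generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets are constructed for the mean curves of a generalized additive model whose exponential family is unknown. They are valid at every sample size, for every design and every family, with no condition on moments or support beyond finite means. The key result is that an unknown family acts like two unknown numbers, a floor and a ceiling at which the means are clipped, and that neither number can be eliminated. When two curves are active, the resulting simultaneous bands attain the exact minimax width of an oracle who knows the family, provided the signal is of larger order than that width. For weaker signals the optimal width is determined up to a constant and is of larger order than the oracle's.

## 1. Introduction

Generalized additive models (GAMs, Hastie and Tibshirani, 1990) describe a mean through a sum of smooth curves, and a response distribution through an exponential family chosen by the analyst. Huang and Zhang (2016) removed the second choice, building on Rathouz and Gao (2009) and Huang (2014). Their aim was inference that is valid across all GAMs and as precise as under the correct family. Their theory treats a fixed spline basis, bounded responses and one distribution at a time. They leave simultaneous bands open.

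There is a classical reason to doubt that the aim can be met. Every distribution with bounded support generates an exponential family, and Bahadur and Savage (1956) showed that no useful confidence interval for a mean is valid over all such distributions. A remote mass, too small to be sampled, can move the mean anywhere.

Existing finite-sample methods exclude this by assumption. They require a known range (Romano and Wolf, 2000; Gossner and Schlag, 2013), moment or tail bounds (Derumigny et al., 2025; Ramdas and Martinez-Taboada, 2026), or a known family (Delong et al., 2025). Conditioning on order statistics eliminates the family (Kalbfleisch, 1978; Ning et al., 2017), but yields inference on canonical parameters rather than means. The simultaneous bands of Zheng et al. (2016) and Kim and Choi (2026) are asymptotic.

We show that the exponential tilt structure supplies the missing tail control. A remote upper mass that is rare at one canonical parameter is exponentially rarer at every smaller one. The observations with the largest means therefore certify the upper tails of the others, and likewise for lower tails. What remains of the Bahadur–Savage obstruction is a floor and a ceiling on the means (Propositions 1 and 2).

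This reduction determines what is lost by not knowing the family. For signals of larger order than the oracle's band width, nothing is lost, even in the constant. Below that level the optimal width grows at an explicit rate, and at signal size $n^{-1/2}$ it no longer tends to zero (Propositions 3 and 4). With a fixed basis, finite-sample validity over all families is compatible with the length of the known-family Wald interval (Proposition 5).

Several ingredients are borrowed. Inverting multiscale residual tests follows Dümbgen and Spokoiny (2001) and Davies et al. (2009). The oracle constant and its lower bound follow Korostelev (1993), Donoho (1994) and Gaïffas (2007). Escaping mass under a mean constraint is familiar from generalized information projections (Csiszár, 1984), and Fithian and Wager (2015) use a tilt to borrow tail information for point estimation.

## 2. Model and method

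### 2.1. The class of all GAMs

For a distribution $F$ on $\mathbb R$, let $F_\theta(dy)\propto e^{\theta y}F(dy)$ whenever this defines a distribution with a finite mean $m(\theta)$. Such $\theta$ form an interval. Write $F_{[t]}$ for the member with mean $t$, and $V(t)$ for its variance.

Given covariates $X_i\in[0,1]^d$, the responses $Y_1,\dots,Y_n$ are independent with laws $F_{[\mu_i]}$. Here $\mu_i=\mu(\eta(X_i))$, and $\mu$ is a known increasing inverse link.

Let $\mathcal H(s,L)$ be the class of functions with $|f^{(k)}(u)-f^{(k)}(v)|\le L|u-v|^{s-k}$, where $k=\lceil s\rceil-1$. The predictor belongs to
$$
\mathcal M=\Big\{\eta(x)=f_0+\sum_{j=1}^d f_j(x_j):\ f_j\in\mathcal H(s,L),\ \int_0^1f_j=0,\ \|\eta\|_\infty\le\bar\eta\Big\}.
$$
A confidence set is *honest* if it contains $\eta$ with probability at least $1-\alpha$ for every $\eta\in\mathcal M$ and every $F$ whose family contains the required means. A band for $f_j$ is identified with the set of predictors whose $j$th component it covers.

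### 2.2. Confidence sets with a floor and a ceiling

Write $[t]_a^b=\max\{a,\min(t,b)\}$ and $R=\max_iY_i-\min_iY_i$. For $w,m\in\mathbb R^n$, put
$$
T(w,m)=\sum_iw_i(Y_i-m_i),\qquad S(w,m)^2=\sum_iw_i^2(Y_i-m_i)^2 .
$$

Let $\psi$ minimize $\|\psi\|_2$ over $\mathcal H(s,1)$ on the real line, subject to $\psi(0)=1$. For $s\le1$ it is $(1-|t|^s)_+$. We use two facts from optimal recovery (Donoho, 1994; Leonov, 1997, 1999; see also Gaïffas, 2007). The function $\psi$ has compact support, and
$$
\int\psi\zeta\ \ge\ \|\psi\|_2^2\quad\text{for every }\zeta\in\mathcal H(s,1)\text{ with }\zeta(0)=1. \tag{1}
$$
In particular, $\int\psi>0$.

A *shape* is a triple $(j,\phi,K)$. Here $j\le d$, $\phi$ is a rational-valued step function on a dyadic partition of $[0,1]^d$, and $K$ is either $1_{[0,1)}$ or $\psi(\cdot/\tau)$ for a positive integer $\tau$. Enumerate the shapes. The $N$th shape generates the weights and masses
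$$
w(x)=\phi(x)K(2^kx_j-l),\qquad \pi_w=\frac{2^{-N-k}}{(k+1)(k+2)},\qquad k\ge0,\ 0\le l<2^k .
$$
The masses sum to one. Identify $w$ with the vector $(w(X_i))_{i\le n}$, and set
$$
z_w=\sqrt{2\log\{6/(\alpha\pi_w)\}}+2\sqrt{\log(6/\alpha)} .
$$

The set $\hat C$ consists of those $\eta'\in\mathcal M$ for which there exist $a\le b$ such that $m_i'=[\mu(\eta'(X_i))]_a^b$ satisfies
$$
|T(w,m')|\le z_wS(w,m')+4z_w^2R\|w\|_\infty\quad\text{for all }w. \tag{2}
$$
Only finitely many constraints matter, because (2) is automatic when $z_w\ge\sqrt n$.

The band for $f_j$ runs from the smallest to the largest value of $f_j'(u)$ over $\hat C$. Its width is $W_j(u)$, taken as zero if $\hat C$ is empty. Bands for the predictor and the mean are defined in the same way. Neither $F$ nor $V$ is estimated.

## 3. Finite-sample and asymptotic theory

Proofs are given in the Supplementary material. The first result needs no regularity conditions and no model for the means.

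**Proposition 1 (Two parameters suffice).** *Let $Y_1,\dots,Y_n$ be independent, with laws in one exponential family and finite means $\mu_i$. Fix $\ell\ge1$ and $0<\lambda\le2$. There are nonrandom numbers $a\le b$ and an event $\Omega$ with $P(\Omega)\ge1-3e^{-\ell}$ for which the following hold. Let $m_i=[\mu_i]_a^b$, $w\in\mathbb R^n$ and $t>0$, and write $T=T(w,m)$ and $S=S(w,m)$.*

*(a) With $z=\sqrt{2t}+\sqrt{8\ell/\lambda}$, the inequality*
$$
|T|\le zS+4z^2R\|w\|_\infty \tag{3}
$$
*holds on $\Omega$ outside an event of probability at most $3e^{-t}$.*

*(b) Suppose that $w_i=0$ unless $a<\mu_i<b$. With $z=t+\sqrt{2\lambda\ell}$, the inequality*
$$
|T|\le zS+(4z\sqrt\ell+7\ell+e^{3\ell/2})R\|w\|_\infty \tag{4}
$$
*holds on $\Omega$ outside an event of probability at most $2\Phi(-t)+3e^{-\ell}$, where $\Phi$ is the standard normal distribution function.*

The same $a$, $b$ and $\Omega$ serve every $w$. Taking $\lambda=2$, $\ell=\log(6/\alpha)$ and a union bound in (a) shows that **$\hat C$ is honest for every $n$, conditionally on any design**. This remains true if $\mathcal M$ is replaced by any other class of predictors.

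**Proposition 2 (Two parameters are necessary).** *Let $F$ be nondegenerate, and let $a=m(\theta_a)\le b=m(\theta_b)$ for interior parameters $\theta_a,\theta_b$. There are distributions $F^M$ whose families contain any given bounded set of means once $M$ is large, and such that, for every real $t$,*
$$
F^M_{[t]}\longrightarrow F_{[\,[t]_a^b\,]}\quad\text{in total variation as }M\to\infty .
$$
*Hence, for every $\eta\in\mathcal M$, every honest set contains $\eta$ with probability at least $1-\alpha$ when the data come from the family $F$ with the clipped means $[\mu(\eta(X_i))]_a^b$.*

The case $a=b$ recovers the Bahadur–Savage phenomenon: if the true mean is constant, no predictor can be excluded with probability above $\alpha$.

We now turn to widths. Assumption A2 in the Appendix takes the true predictor to be $\eta_0+\delta_ng+o(\delta_n)$, where $\eta_0$ is a constant and $g$ is additive with at least two active components. A fixed predictor corresponds to $\delta_n=1$. Let $\eta_\infty$ be the limiting predictor and $p$ the design density. Define
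$$
I_j(u)=\int\frac{\dot\mu(\eta_\infty)^2}{V(\mu(\eta_\infty))}\,p\,\Big|_{x_j=u}dx_{-j},\qquad
h_j(u)=\left\{\frac{2\log n}{(2s+1)\,nI_j(u)L^2\|\psi\|_2^2}\right\}^{1/(2s+1)} .
$$
The oracle width is $2Lh_j(u)^s$, which is of order $r_n=(\log n/n)^{s/(2s+1)}$. Put
$$
\rho_n=\max\left[r_n,\ \left\{\frac{\log(n\delta_n^2)}{n\delta_n^2}\right\}^{s}\right].
$$

**Proposition 3 (Width of the bands).** *Assume A1, A2 and $n\delta_n^2\to\infty$.*

*(a) The bands for all components, for the predictor and for the mean have maximal width $O_P(\rho_n)$.*

*(b) If $\delta_n/r_n\to\infty$, then for every $j$ and every compact $U\subset(0,1)$,*
$$
\sup_{u\in U}\frac{W_j(u)}{2Lh_j(u)^s}\le1+o_P(1).
$$

**Proposition 4 (Optimality).** *Assume A1, let $\eta_0,\delta_n,g$ be as in A2, and let $\alpha<1/2$. Let $W_j$ now denote the width of a competing band for $f_j$.*

*(a) Suppose the band is honest and the true predictor is $\eta_0+\delta_ng$, with $\delta_n\to0$. If $n\delta_n^2\to\infty$, there is $c>0$, not depending on the band, with*
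$$
\liminf_nP\{\sup_uW_j(u)\ge c\rho_n\}\ge1-2\alpha .
$$
*If $n\delta_n^2$ is bounded, then $\sup_uW_j(u)$ does not tend to zero in probability.*

*(b) Suppose $\delta_n/r_n\to\infty$. Allow the band to use $F$, $p$ and the other components, and require coverage only under this $F$. For every open interval $U\subset(0,1)$ and $0<\epsilon<1$, there is a sequence of predictors satisfying A2 along which*
$$
\liminf_nP\Big\{\sup_{u\in U}\frac{W_j(u)}{2Lh_j(u)^s}\ge1-\epsilon\Big\}\ge1-\alpha .
$$

When $n\delta_n^2\to\infty$, we have $\rho_n/r_n\to\infty$ exactly when $\delta_n/r_n\to0$. The transition therefore occurs when the signal is as large as the oracle's band is wide. The single set $\hat C$ has the optimal rate on both sides.

The last result concerns the fixed-basis model of Huang and Zhang (2016), which is a semiparametric generalized linear model.

**Proposition 5 (Fixed basis).** *Let $\eta=\beta^TB$ as in A3, and fix a vector $e\ne0$. There is a confidence interval for $e^T\beta$ that is honest for every $n$ and every design. Under A1 and A3 it is contained in*
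$$
e^T\tilde\beta\ \pm\ \{\Phi^{-1}(1-\alpha/2)+o_P(1)\}\sqrt{e^T\mathcal I^{-1}e/n},\qquad
\mathcal I=E\left\{\frac{\dot\mu(\eta)^2BB^T}{V(\mu(\eta))}\right\},
$$
*where $\tilde\beta$ is the efficient likelihood estimator that knows $F$.*

## 4. Examples

Take the Poisson family and add an atom of mass $e^{-\theta_bM}/M$ at a large integer $M$ to its reference distribution. Members with mean below $b$ barely change. Members with any fixed mean above $b$ become indistinguishable from Poisson($b$), because the atom carries the excess. This is the ceiling.

Assumption A1 covers the gamma, Poisson, negative-binomial and binomial families with their usual links. The test predictor of Huang and Zhang (2016) has the components $2\sin(\pi x_1)$ and $e^{2x_2}$, so it satisfies A2 for suitable $L$ and $\bar\eta$. For a given link, the same band thus attains the oracle constant under each such family.

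For $s=2$ and $\delta_n=n^{-\omega}$, Propositions 3 and 4 give the following widths.

| Signal | Optimal honest width |
|---|---|
| $0\le\omega<2/5$ | $(\log n/n)^{2/5}$, with the oracle constant |
| $2/5\le\omega<1/2$ | of order $(\log n/n^{1-2\omega})^2$ |
| $\omega\ge1/2$ | does not tend to zero |

One active curve is not enough in general. Suppose $d=1$, the constraints defining $\mathcal M$ are slack, and $\eta$ has a plateau at its maximum. By Proposition 2, a small fixed positive bump on the plateau cannot be excluded at any sample size. A second active curve moves part of the plateau below the ceiling, where it can be observed.

## 5. Discussion

Coverage requires known smoothness bounds, as is usual for nonparametric bands even with a known noise law (see Low, 1997). The constants in (2) are explicit but conservative at moderate sample sizes. Projecting $\hat C$ is a nonconvex problem, and we have studied neither its computation nor its numerical performance. The width results do not cover $s\le1/2$, and the exact constant when $\delta_n=O(r_n)$ remains open.

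## Appendix

These conditions are used only for statements about width.

**A1.** The $X_i$ are independent with a continuous positive density $p$ on $[0,1]^d$. The function $\mu$ has three continuous derivatives and $\dot\mu>0$. The distribution $F$ is fixed and nondegenerate, and every mean in $\mu([-\bar\eta,\bar\eta])$ is attained at an interior parameter $\theta$.

**A2.** The smoothness is $s>1/2$. The true predictors $\eta_n\in\mathcal M$ satisfy $\|\eta_n-\eta_0-\delta_ng\|_\infty=o(\delta_n)$, where $\delta_n\in(0,1]$ converges. Here $g=\sum_jg_j(x_j)$, $g_j\in\mathcal H(s,L)$ and $|\eta_0|+\|g\|_\infty<\bar\eta$. At least two components, say $g_1$ and $g_2$, attain their maxima and minima only on Lebesgue-null sets.

**A3.** The model is $\{\beta^TB:\|\beta^TB\|_\infty\le\bar\eta\}$, where $B$ is a fixed vector of linearly independent Lipschitz functions. The true $\eta$ is fixed, satisfies $\|\eta\|_\infty<\bar\eta$, and attains its maximum and minimum only on null sets.

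## Supplementary material

### S1. Proof of Proposition 1

Let $J=[y_-,y_+]$ have length $|J|$ and $F(J)>0$. Let $\tilde F_\theta$ be $F_\theta$ conditioned on $J$, with mean $\tilde m(\theta)$ and variance $\tilde V(\theta)=\tilde m'(\theta)$. Put $q(\theta)=F_\theta(J^c)$.

**Lemma 1.** *Fix a compact interval of parameters with finite means. There are $a\le b$ in $J$ such that, throughout this interval,*
$$
\big|[m]_a^b-\tilde m\big|\le2\sqrt{q\tilde V/\lambda}+4|J|q/\lambda=:D_1, \tag{5}
$$
$$
|m-\tilde m|\le\sqrt{\lambda q\tilde V}+|J|q=:D_2\quad\text{whenever }a<m<b. \tag{6}
$$

*Proof.* If $F$ restricted to $J$ is a single atom, take $a=b$ at that atom. Otherwise $\tilde V>0$. Define
$$
\Gamma_k(\theta)=\frac{\int_{y>y_+}(y-y_+)^ke^{\theta y}\,dF}{\int_Je^{\theta y}\,dF},\qquad k=0,1,2 .
$$
The functions $\Gamma_0$ and $\Gamma_1$ are finite and continuous. In the interior of the interval, differentiation inserts the factor $y-\tilde m\ge y-y_+$. Hence $\Gamma_0'\ge\Gamma_1$ and $\Gamma_1'\ge\Gamma_2$. Moreover,
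$$
\frac{\Gamma_2(\theta)}{\tilde V(\theta)}=\frac{\int_{y>y_+}(y-y_+)^2e^{\theta(y-y_+)}\,dF}{\min_c\int_J(y-c)^2e^{\theta(y-y_+)}\,dF}
$$
is nondecreasing, since its numerator is nondecreasing and its denominator is nonincreasing.

Let $\theta_+$ be the infimum of the parameters at which this ratio exceeds $\lambda$, or the right endpoint if there are none. Set $b=\tilde m(\theta_+)$. We claim that, for every $\theta$,
$$
\min(m,b)\le\tilde m+D_2,\qquad b\ge\tilde m-D_1. \tag{7}
$$

The first inequality is immediate for $\theta\ge\theta_+$. For $\theta<\theta_+$, Cauchy–Schwarz gives
$$
m-\tilde m\le E_\theta\{(Y-\tilde m)1_{Y>y_+}\}\le|J|q+\sqrt{q\Gamma_2}\le D_2 .
$$

The second inequality is immediate if $\theta\le\theta_+$ or $q>1/2$. Otherwise, integrating $\Gamma_2\ge\lambda\tilde V$ twice from $\theta_+$ gives
$$
2q(\theta)\ \ge\ \Gamma_0(\theta)\ \ge\ \lambda\int_{\theta_+}^\theta\{\tilde m(u)-b\}\,du\ =\ \lambda\,\mathrm{KL}(\tilde F_{\theta_+}\|\tilde F_\theta).
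$$
Write $\mathrm{KL}$ for this divergence. Its variational formula and Bernstein's bound on the moment generating function (Boucheron et al., 2013) give
$$
u(\tilde m-b)\le\mathrm{KL}+\frac{u^2\tilde V}{2(1-u|J|/3)},\qquad0<u<3/|J| .
$$
Optimizing in $u$ yields $\tilde m-b\le\sqrt{2\tilde V\,\mathrm{KL}}+|J|\,\mathrm{KL}/3\le D_1$. This proves (7).

Reflecting $y$ gives $a\in J$ with $\max(m,a)\ge\tilde m-D_2$ and $a\le\tilde m+D_1$. Since $D_2\le D_1$,
$$
\tilde m-D_1\le\min\{b,\max(m,a)\}\le\max\{a,\min(m,b)\}\le\tilde m+D_1 .
$$
If $a\le b$, this is (5), and (6) follows from the first part of (7) and its reflection. If $a>b$, the third expression equals $a$. Replacing $b$ by $a$ then gives (5) and makes (6) vacuous. ∎

We now prove the proposition. If $n\le2\ell$, take $a=b$. Then (a) follows from $|T|\le\sqrt nS$, and (b) is trivial. Assume $n>2\ell$.

Let $y_+=\inf\{y:\sum_iP(Y_i>y)\le\ell\}$, so that
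$$
\sum_iP(Y_i>y_+)\le\ell\le\sum_iP(Y_i\ge y_+).
$$
Define $y_-$ symmetrically. With $q_i=P(Y_i\notin J)$ we have $\sum_iq_i\le2\ell<n$, so $F(J)>0$.

Each of the events $\max_iY_i<y_+$ and $\min_iY_i>y_-$ has probability at most $e^{-\ell}$. The number of observations outside $J$ exceeds $5\ell$ with probability at most $e^{2\ell(e-1)-5\ell}\le e^{-\ell}$. Let $\Omega$ be the complement of these three events. Take $a,b$ from Lemma 1, applied to the interval spanned by the true canonical parameters.

Let $\tilde Y_i=Y_i$ if $Y_i\in J$. Otherwise draw $\tilde Y_i$ independently from the law of $Y_i$ conditioned on $J$. Put
$$
\xi_i=w_i(\tilde Y_i-m_i),\qquad D=|J|\,\|w\|_\infty,\qquad v=\sum_iE\xi_i^2 .
$$
The $\xi_i$ are independent, and both $|\xi_i|$ and $|\xi_i-E\xi_i|$ are at most $D$. On $\Omega$,
$$
D\le R\|w\|_\infty,\qquad\Big|T-\sum_i\xi_i\Big|\le5\ell R\|w\|_\infty,\qquad\sum_i\xi_i^2\le S^2+5\ell D^2. \tag{8}
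$$

For independent nonnegative $U_i$, the sum $\sum U_i$ falls below its mean by more than $(2t\sum EU_i^2)^{1/2}$ with probability at most $e^{-t}$ (Maurer, 2003). With $U_i=\xi_i^2$ this gives $\sum\xi_i^2\ge v-D\sqrt{2tv}$. Hence, on $\Omega$,
$$
\sqrt v\le S+D(\sqrt{2t}+\sqrt{5\ell}). \tag{9}
$$

For (a), Bernstein's inequality gives $|\sum(\xi_i-E\xi_i)|\le\sqrt{2tv}+Dt/3$ outside probability $2e^{-t}$. By (5) and Cauchy–Schwarz,
$$
\Big|\sum_iE\xi_i\Big|\le\sqrt{8\ell v/\lambda}+8\ell D/\lambda .
$$
Combining these bounds with (8) and (9),
$$
|T|\le zS+\{z(\sqrt{2t}+\sqrt{5\ell})+t/3+8\ell/\lambda+5\ell\}R\|w\|_\infty .
$$
Since $8\ell/\lambda\ge4\ell$, the bracket is at most $1.12z^2+2.25z^2\le4z^2$.

For (b), inequality (6) gives $|\sum E\xi_i|\le\sqrt{2\lambda\ell v}+2\ell D$. We may assume $D>0$. Let $\sigma^2=\sum\operatorname{Var}\xi_i\le v$. If $\sigma\ge De^\ell$, use the Berry–Esseen inequality, whose constant is below one (van Beek, 1972). Otherwise use Chebyshev's inequality. In either case,
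$$
P\Big\{\Big|\sum_i(\xi_i-E\xi_i)\Big|>t\sigma+De^{3\ell/2}\Big\}\le2\Phi(-t)+2e^{-\ell}.
$$
Now (4) follows from (8), and from (9) with $\ell$ in place of $t$. ∎

### S2. Proof of Proposition 2

Add to $F$ an atom of mass $e^{-\theta_bM}/M$ at $M$ and an atom of mass $e^{\theta_aM}/M$ at $-M$. Normalize to obtain $F^M$. Put $Z(\theta)=\int e^{\theta y}dF$, $E_+=e^{(\theta-\theta_b)M}$ and $E_-=e^{(\theta_a-\theta)M}$. The mean of $F^M_\theta$ is
$$
\frac{Z(\theta)m(\theta)+E_+-E_-}{Z(\theta)+(E_++E_-)/M}.
$$
At $\theta_b+c/M$ its lower limit is at least $b+(e^c-e^{-c})/Z(\theta_b)$. The symmetric bound holds at $\theta_a-c/M$. For a large fixed $c$, every $t$ in a given bounded set is therefore attained at some $\theta_M\in[\theta_a-c/M,\theta_b+c/M]$. On this interval the two atoms have probability $O(1/M)$.

Along any subsequence with $\theta_M\to\theta\in[\theta_a,\theta_b]$, we have $F^M_{\theta_M}\to F_\theta$ in total variation. If $t>m(\theta)$, then $E_+$ does not tend to zero, so $\theta=\theta_b$. Likewise, $t<m(\theta)$ forces $\theta=\theta_a$. In every case $m(\theta)=[t]_a^b$, which proves the convergence.

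For fixed $n$ the joint laws converge in total variation too, by dominated convergence when the design is random. Coverage passes to the limit. ∎

### S3. Proof of Proposition 3

Write $P_n$ for the empirical measure and $\varepsilon_i=Y_i-\mu_i$. Put $h_n=\rho_n^{1/s}$ and $\nu(h)=\{\log(e/h)/(nh)\}^{1/2}$. The definition of $\rho_n$ gives
$$
\nu(h_n)\asymp\min(\rho_n,\delta_n). \tag{10}
$$

Fix $\epsilon_0>0$ and $2/(2s+1)<\gamma<1$. Under A1 the errors are uniformly sub-exponential. The inequalities of Bernstein and Rosenthal, with union bounds, give events of probability at least $1-\epsilon_0-o(1)$ on which the following hold.

- **(E1)** $R\le C\log n$, and $P_nQ/PQ\to1$ uniformly over boxes $Q$ of volume at least $n^{-\gamma}$.
- **(E2)** For each shape, uniformly in $l$ and in $2^{-k}\ge n^{-1/2}$,
$$
|2^kP_n(w\varepsilon)|\le C\nu(2^{-k}),\qquad2^kP_n[w^2\{\varepsilon^2-V(\mu(\eta_n))\}]\to0 .
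$$

For (E1), bracket the boxes on a grid of mesh $1/n$. In (E2), the constant may depend on $\epsilon_0$ and on the shape.

Consider a dyadic grid with mesh of order $n^{-\gamma/2}\log n=o(h_n)$ in two chosen directions and of order $1/\log\log n$ in the others. Its cells are covered by (E1). In an average over a union of cells, we may therefore replace $P_n$ by $P$ at cost $o(1)$, provided the integrand is bounded and varies by $o(1)$ on each cell.

We also use the Landau–Kolmogorov inequality. If $f\in\mathcal H(s,2L)$ on a fixed interval, $\|f\|_\infty\le CH$ and $H\le C$, then
$$
|f(u)-f(v)|\le C'H\big(|u-v|/H^{1/s}\big)^{\min(s,1)}. \tag{11}
$$

The rest of the argument is deterministic. Take any sequence of samples in the events above and any $\eta'\in\hat C$, with levels $a\le b$. Put
$$
m'=[\mu(\eta')]_a^b,\qquad G=m'-\mu(\eta_n),\qquad\Delta=\eta'-\eta_n .
$$

*Step 1: locating the floor and the ceiling.* Either $m'$ takes values in $\mu([-\bar\eta,\bar\eta])$, or it is constant. In the latter case (2) with $w=1$ bounds it. Thus $m'$ is bounded.

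Fix a dyadic box $Q$. A *slab* is the part of $Q$ where one coordinate lies in a dyadic interval of length $h\ge n^{-1/2}$. For every slab $A$, (2), (E1) and (E2) give
$$
|P_n(G1_A)|\le C\nu(h)P_nA. \tag{12}
$$
The same holds for $A=Q$ with $h=1$.

Call $Q$ *interior* if its closure lies in $O=\{\min g<g<\max g\}$. For such a box there is another dyadic box on which $g$ exceeds $\max_Qg$ by a fixed amount. Apply (12) to that box, and use $m'\le b$ and $n^{-1/2}=o(\delta_n)$. With the symmetric argument, this gives
$$
\kappa_+:=b-\max_Q\mu(\eta_n)\ge c\delta_n,\qquad\kappa_-:=\min_Q\mu(\eta_n)-a\ge c\delta_n .
$$
Since $\mu(\eta_n)$ varies by $O(\delta_n)$, it follows that on $Q$,
$$
G\asymp\min(\Delta,\kappa_+)\ \text{ where }\Delta\ge0,\qquad-G\asymp\min(-\Delta,\kappa_-)\ \text{ where }\Delta\le0. \tag{13}
$$

*Step 2: the rate on an interior box.* Let $H=\sup_Q|\Delta|$, and suppose that $H/\rho_n\to\infty$ along a subsequence. Write $\Delta=\Delta_0+\sum_j\Delta_j(x_j)$, with each $\Delta_j$ centred on the $j$th side of $Q$. Every term is bounded by $2H$.

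Choose a dyadic $h$ with $h/h_n\to\infty$ and $h/H^{1/s}\to0$. Put $\kappa=\min(\kappa_+,\kappa_-,H)$. By (10), $\nu(h)=o(\kappa)$. By (11), each $\Delta_j$ varies by $o(H)$ over intervals of length $h$.

We have $P_n(|G|1_Q)\le C\kappa$. If $\kappa=H$, this follows from (13). Otherwise (13) bounds one of $G_+$ and $G_-$ by $C\kappa$, and (12) bounds the difference of their averages.

Also, (13) gives $G\Delta\ge c\kappa\Delta^2/H$. Approximating each $\Delta_j$ by a step function and applying (12), we obtain
$$
\frac{c\kappa}{H}P_n(\Delta^21_Q)\le P_n(G\Delta1_Q)\le CH\nu(h)+o(H)P_n(|G|1_Q)=o(H\kappa).
$$
The function $\Delta^2$ is a sum of functions of two coordinates, so (E1) yields $\int_Q\Delta^2=o(H^2)$. By orthogonality, $\Delta_0=o(H)$ and $\int\Delta_j^2=o(H^2)$ for every $j$. Now (E1) and Markov's inequality show that, in every slab in direction $j$, $\Delta-\Delta_j=o(H)$ at all but a fraction $o(1)$ of the design points.

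By symmetry, assume $\kappa_-\ge\kappa_+$. Suppose some $\Delta_j$ falls below $-cH$ along a further subsequence. On the slab where it does so, (13) shows that the average of $G$ is at most
$$
-c'\min(\kappa_-,H)+o(1)\min(\kappa_+,H)\le-c''\kappa .
$$
This contradicts (12). Hence $\Delta_j\ge-o(H)$ for every $j$.

Some $\Delta_j$ must then reach $H/(2d)$, and $\Delta\ge H/(4d)$ throughout the corresponding slab. There $G\ge c\kappa$, again contradicting (12). Therefore $H=O(\rho_n)$.

*Step 3: extension by additivity.* Choose $u_1$ and $u_2$ at which $g_1$ and $g_2$ lie strictly between their extremes. The compact set $\{x_1=u_1\}\cup\{x_2=u_2\}$ lies in $O$, so finitely many interior boxes cover it. For every $x$,
$$
\Delta(x)=\Delta(u_1,x_2,x_3,\dots)+\Delta(x_1,u_2,x_3,\dots)-\Delta(u_1,u_2,x_3,\dots).
$$
Thus $\|\Delta\|_\infty=O(\rho_n)$. Integrating out coordinates gives the same bound for the components. Since $\epsilon_0$ was arbitrary, this proves (a).

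*Step 4: the constant.* Suppose $\delta_n/r_n\to\infty$. Then $\|\Delta\|_\infty=O(r_n)=o(\delta_n)$, so clipping is eventually inactive on each fixed interior box. There $G=\dot\mu(\eta_\infty)\Delta+o(r_n)$. By (12) and (E1),
$$
\int_Qp\,\dot\mu(\eta_\infty)\Delta=o(r_n).
$$
The set $O$ is relatively open and has full measure, so $\Delta/r_n\to0$ weakly in $L^2$. The same holds for its constant term and for its components $\Delta_j/r_n$, now centred on $[0,1]$.

Fix $j$ and $\epsilon>0$, and choose $j'\in\{1,2\}$ different from $j$. Take a finite union of closed dyadic intervals that has measure above $1-\epsilon$ and avoids the extreme points of $g_{j'}$. Choose a rational step function $\phi$ that vanishes unless $x_{j'}$ lies in this union, and is otherwise within $\epsilon$ of $\dot\mu(\eta_\infty)/V(\mu(\eta_\infty))$. Its support is a finite union of interior boxes.

Let $u=u_n\in U$, and pass to a subsequence on which it converges. Choose $k$ with $\epsilon h_j(u)/2<2^{-k}\le\epsilon h_j(u)$. Set $\tau=\lceil2^kh_j(u)\rceil$ and $h=\tau2^{-k}$, and take a multiple $v$ of $2^{-k}$ with $|v-u|\le\epsilon h$. The weight $w(x)=\phi(x)\psi\{(x_j-v)/h\}$ then comes from a finite set of shapes that does not depend on $n$.

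Write $I=I_j(u)$. By (E1), (E2) and the definition of $h_j$,
$$
h^{-1}P_n(wG)=I\int\psi(t)\Delta_j(v+ht)\,dt+O(\epsilon r_n),
$$
$$
h^{-1}P_n\{w^2(Y-m')^2\}=I\|\psi\|_2^2+O(\epsilon),
$$
$$
z_w^2=\{2+o(1)\}\frac{\log n}{2s+1}=\{1+O(\epsilon)\}\,nIL^2\|\psi\|_2^2h^{2s+1}.
$$
In the first line, the other components contribute $o(r_n)$ by weak convergence. These statements hold for large $n$, with implied constants independent of $\epsilon$. The right side of (2), divided by $nh$, is therefore $ILh^s\|\psi\|_2^2\{1+O(\epsilon)\}$.

Apply (2) to two members $\eta',\eta''$ of $\hat C$ and subtract, so that the responses cancel. The function
$$
\zeta(t)=\frac{(f_j'-f_j'')(v+ht)}{2Lh^s}
$$
satisfies $\int\psi\zeta\le\|\psi\|_2^2+O(\epsilon)$. It extends to a member of $\mathcal H(s,1)$ on the line by holding its highest derivative constant outside its domain. Applying (1) to $\zeta-\zeta(0)+1$ gives $\zeta(0)\le1+O(\epsilon)$.

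By (11), moving from $v$ to $u$ costs $O(\epsilon^{\min(s,1)}r_n)$. Letting $\epsilon\to0$ and then $\epsilon_0\to0$ proves (b). ∎

### S4. Proof of Proposition 4

*Part (a).* Write $\eta_n=\eta_0+\delta_ng$, and first let $n\delta_n^2\to\infty$. Put $h=\epsilon h_n$. Take $N\asymp1/h$ bumps $\tfrac12Lh^s\psi\{(x_j-u_l)/h\}$ with disjoint supports. Adding the $l$th bump to $\eta_n$ gives $\eta^{(l)}$, which lies in $\mathcal M$ for large $n$.

Let $P_l$ be the law with family $F$ and with the means $\mu(\eta^{(l)})$ clipped to the range of $\mu(\eta_n)$. By Proposition 2, the band covers the $j$th component of $\eta^{(l)}$ with $P_l$-probability at least $1-\alpha$.

The means under $P_l$ differ from the true means by $O\{\min(\delta_n,\rho_n)\}$, and only on a slab of probability $O(h)$. Let $\Lambda_l$ be the likelihood ratio of $P_l$ to the true law. Disjointness gives $E\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$. By (10),
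$$
E\Lambda_l^2\le\exp\{Cnh\min(\delta_n,\rho_n)^2\}\le h_n^{-C'\epsilon}.
$$
The chi-squared divergence of $N^{-1}\sum_lP_l$ from the true law is thus at most $N^{-1}h_n^{-C'\epsilon}$. This tends to zero for small $\epsilon$.

With true probability at least $1-2\alpha-o(1)$, the band therefore covers both the true component and that of some $\eta^{(l)}$. After centring, these differ by $\tfrac12Lh^s\{1-O(h)\}$ at $u_l$. This proves the first claim.

For the second claim, fix two members of $\mathcal M$ with different $j$th components. Under the constant predictor $\eta_0$, Proposition 2 with $a=b$ shows that the band covers both with probability at least $1-2\alpha$. If $n\delta_n^2$ is bounded, this law has bounded chi-squared divergence from the true law. By Cauchy–Schwarz, the same event has true probability bounded away from zero.

*Part (b).* Fix $u_0\in U$. Let $U_n$ be the interval of length $e_n=1/\log n$ centred at $u_0$, and put $k=\lceil s\rceil-1$. Replace $g_j^{(k)}(u)$ by
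$$
(1-e_n)\,g_j^{(k)}\big(|[0,u]\setminus U_n|\big),
$$
keeping the lower derivatives at the origin unchanged. The new function converges uniformly to $g_j$. It lies in $\mathcal H(s,(1-e_n)L)$ and has constant $k$th derivative on $U_n$.

Let $h=h_j(u_0)$. To the resulting predictor add $N\asymp e_n/h$ bumps
$$
\pm(1-\epsilon/2)Lh^s\psi\{(x_j-u_l)/h\}.
$$
Place them in the middle half of $U_n$, separated by a large fixed multiple of $h$.

The separation ensures the Hölder condition within $U_n$. For a point in a bump and a point outside $U_n$, the bump contributes $O(h^{s-k})$ to the increment of the $k$th derivative. This is absorbed by the slack, which is at least of order $e_n^{1+s-k}$. Since $r_n=o(\delta_n)$, every choice of signs satisfies A2.

Give the signs independent uniform priors, and condition on a design satisfying the box condition in (E1). The slabs are then independent experiments. In one slab, let $P_0$ be the law without a bump and $P_\pm$ the laws with the two signs. Under $P_0$, each $\log(dP_\pm/dP_0)$ has variance $O(\log N)$ and mean
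$$
-\{\tfrac12+o(1)\}(1-\epsilon/2)^2nI_j(u_0)L^2\|\psi\|_2^2h^{2s+1}=-\{(1-\epsilon/2)^2+o(1)\}\log N .
$$
Chebyshev's inequality gives $\int\min(dP_+,dP_-)\ge N^{-1+\epsilon/2}$ for large $n$. Any rule therefore recovers all the signs with probability at most $(1-\tfrac12N^{-1+\epsilon/2})^N\to0$.

Centring moves $f_j$ by only $O(e_nh^s)$. If the band covers $f_j$ and is narrower than $2(1-\epsilon)Lh_j(u_l)^s$ at every $u_l$, its midpoints recover all the signs. The prior average probability that the band is this narrow is hence at most $\alpha+o(1)$. Choosing a sign pattern for each $n$ proves the claim. ∎

### S5. Proof of Proposition 5

*Construction.* Set aside $\lceil\sqrt n\,\rceil$ observations, and let $n$ now count the others. If $n<3$, report the whole line. From the observations set aside, form regressogram estimates $\hat m$ and $\hat V$ of the conditional mean and variance, using cells of side of order $n^{-1/(4d)}$. Under A1 and A3, both have uniform error $O_P(n^{-c})$ for some $c>0$. Put
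$$
\chi=\hat V^{-1}\,1\{\min\hat m+1/\log n<\hat m<\max\hat m-1/\log n\}.
$$
For a candidate $\eta'=\beta'^TB$, define
$$
\phi'=\chi\dot\mu(\eta'),\qquad\mathcal I'=P_n\{\chi\dot\mu(\eta')^2BB^T\},\qquad w^*=\phi'e^T\mathcal I'^{-1}B .
$$
Undefined quantities are set to zero.

Let $\ell=\log(9\alpha^{-1}\log n)$ and $\lambda=\ell^{-2}$. Accept $\beta'$ if there are $a\le b$ for which $m'=[\mu(\eta')]_a^b$ meets both of the following requirements.

1. Inequality (3) holds for the coordinates of $\phi'B$, and for the indicators of a partition into cubes of side of order $n^{-1/(2d)}$. Here $t=\ell+\log N$, where $N$ is the number of these weights.
2. If $w^*(X_i)=0$ whenever $\mu(\eta'(X_i))\notin(a,b)$, then (4) holds for $w^*$, with $2\Phi(-t)=\alpha(1-1/\log n)$.

Report the convex hull of the accepted values of $e^T\beta'$. Condition on the design and on the observations set aside. The weights at the true $\beta$ are then fixed, so Proposition 1 bounds the rejection probability by $9e^{-\ell}+\alpha(1-1/\log n)=\alpha$.

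*Length.* All the following bounds are uniform over accepted $\beta'$. As in S3, the cube constraints show that $m'$ is bounded and that the cube averages of $m'-\mu(\eta)$ are $O_P(n^{-1/4}\log n)$. This function is uniformly Lipschitz, so $\|m'-\mu(\eta)\|_\infty=O_P(n^{-c})$.

Consequently, with probability tending to one, $a<m'<b$ on the support of $\chi$. There $m'=\mu(\eta')$, so the second requirement applies. The measure of this support tends to one by A3. Hence $\beta'-\beta=O_P(n^{-c})$ and $\mathcal I'=\mathcal I+o_P(1)$.

Let $Z_n=P_n\{\chi\dot\mu(\eta)B\varepsilon\}=O_P(n^{-1/2})$. A Taylor expansion gives
$$
P_n\{\phi'B(Y-m')\}=Z_n-\mathcal I'(\beta'-\beta)+O_P\big(n^{-1/2}|\beta'-\beta|+|\beta'-\beta|^2\big).
$$
The first requirement now yields $\beta'-\beta=O_P(n^{-1/2}\log n)$. Therefore
$$
n^{-1}T(w^*,m')=e^T(\beta+\mathcal I^{-1}Z_n-\beta')+o_P(n^{-1/2}),
$$
$$
n^{-1}S(w^*,m')^2=e^T\mathcal I^{-1}e+o_P(1).
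$$
In (4), $z\to\Phi^{-1}(1-\alpha/2)$, and the term containing $R$ is at most a power of $\log n$ in probability. Finally, $\chi\to1/V(\mu(\eta))$ in $L^2$, so $\beta+\mathcal I^{-1}Z_n=\tilde\beta+o_P(n^{-1/2})$. Substituting these expansions in (4) proves the result. ∎

## References

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Csiszár, I., 1984. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 768–793.

Davies, P.L., Kovac, A., Meise, M., 2009. Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37, 2597–2625.

Delong, Ł., Gatti, S., Wüthrich, M.V., 2025. Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.

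Derumigny, A., Girard, L., Guyonvarch, Y., 2025. Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Donoho, D.L., 1994. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Fithian, W., Wager, S., 2015. Semiparametric exponential families for heavy-tailed data. *Biometrika* 102, 486–493.

Gaïffas, S., 2007. Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* 77, 782–794. Extended version: arXiv:math/0509634.

Gossner, O., Schlag, K.H., 2013. Finite-sample exact tests for linear regressions with bounded dependent variables. *J. Econometrics* 177, 75–84.

Hastie, T., Tibshirani, R., 1990. *Generalized Additive Models*. Chapman and Hall.

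Huang, A., 2014. Joint estimation of the mean and error distribution in generalized linear models. *J. Amer. Statist. Assoc.* 109, 186–196.

Huang, A., Zhang, N., 2016. Doubly-nonparametric generalized additive models. arXiv:1603.00921.

Kalbfleisch, J.D., 1978. Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73, 167–170.

Kim, D., Choi, C., 2026. Simultaneous inference for additive regression. arXiv:2610.41442.

Korostelev, A.P., 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

Leonov, S.L., 1997. On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* 6, 476–490.

Leonov, S.L., 1999. Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Lett.* 43, 169–178.

Low, M.G., 1997. On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

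Maurer, A., 2003. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, Article 15.

Ning, Y., Zhao, T., Liu, H., 2017. A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.* 45, 2299–2327.

Ramdas, A., Martinez-Taboada, D., 2026. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Rathouz, P.J., Gao, L., 2009. Generalized linear models with unspecified reference distribution. *Biostatistics* 10, 205–218.

Romano, J.P., Wolf, M., 2000. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

van Beek, P., 1972. An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. *Z. Wahrsch. Verw. Gebiete* 23, 187–196.

Zheng, S., Liu, R., Yang, L., Härdle, W.K., 2016. Statistical inference for generalized additive models: simultaneous confidence corridors and variable selection. *TEST* 25, 607–626.
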